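\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Bargaining Mechanisms for One-Way Games\\ on Networks of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bargaining among $n$ players with independent finite types and nonnegative payoffs, where each payoff depends on at most $a$ contractible actions and each action affects at most $b$ players. A mechanism must be Bayes-Nash incentive-compatible, budget-balanced, and interim individually rational with respect to an equilibrium without payments. A local agreement can change the best responses of the whole network, yet we show that the loss of welfare is bounded independently of $n$. The optimal worst-case ratio of first-best to achieved expected welfare is $ab^{3/2}$, up to factors polylogarithmic in $ab$ (the lower bound assumes $b\ge4$). When the equilibrium is inefficient by a sufficiently larger factor, bargaining recovers almost all of the optimal welfare. We also determine the cost of decentralization in simultaneous-move games with $a=b=d$. If each action may depend only on reports within a fixed distance $R\ge2$, the optimal ratio is $\Theta(d^4/\log d)$, and a single-offer mechanism attains it. Distance $O(\log n)$ suffices for the ratio $\widetilde O(d^{5/2})$. Both lower bounds hold for acyclic, one-way dependencies.
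\end{abstract}

\section{Introduction}

Coase \cite{coase} argued that parties who impose externalities on each other can bargain their way to an efficient outcome. Abeliuk, Berbeglia and Van Hentenryck \cite{abv} examined this claim under private information in \emph{one-way games}, where one of two players is unaffected by the other. They showed that full efficiency is impossible and analyzed the welfare of a single take-it-or-leave-it offer. Their motivating applications, such as supply chains and the restoration of interdependent infrastructures, involve many agencies and many components. They therefore asked for mechanisms that handle many players and exploit the graph of dependencies, and they stressed the value of mechanisms that need no central computation.

The classical theory gives little reason for optimism. Voluntary agreement among many privately informed parties tends to fail as their number grows \cite{rob,mp}, and sparsity does not obviously help. If a player pays her supplier to change his action, she will want to change her own, her customers will change theirs, and so on. Every player reached by this cascade may lose. Only she knows how much, and even the action that she would have taken without the agreement is private.

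This paper shows that the size of the network is nevertheless irrelevant. We assume independent finite types, nonnegative payoffs, quasi-linear utilities and contractible actions. Each payoff depends on at most $a$ actions and each action affects at most $b$ players. Payoffs and type distributions are otherwise arbitrary. We measure an incentive-compatible, individually rational and budget-balanced mechanism by its \emph{price of anarchy}: the optimal expected welfare divided by the expected welfare at its truthful equilibrium. There are three results.

\begin{enumerate}
\item Every game has a mechanism with price of anarchy $O\big(ab(\sqrt{b\log ab}+\log ab)\big)$. If the equilibrium without payments is inefficient by a sufficiently large multiple of this factor, some mechanism is almost fully efficient (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). This holds for cyclic and acyclic dependencies, and for simultaneous and sequential moves.

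\item For $b\ge4$, there are one-way games in which every mechanism has price of anarchy $\Omega(ab^{3/2}/\log^{3/2}ab)$ (Theorem~\ref{th:lower}). Hence the exponents of both $a$ and $b$ are optimal.

\item Consider simultaneous moves with $a=b=d$, and require each action to depend only on the reports within a fixed distance $R\ge 2$. The optimal price of anarchy then rises from $\widetilde\Theta(d^{5/2})$ to $\Theta(d^4/\log d)$ (Theorems~\ref{th:locallower} and~\ref{th:localupper}). A network version of the single offer attains this bound. Distance $O(\log n)$ is enough for the first result.
\end{enumerate}

Two ideas drive the upper bounds. The first is to stop cascades by replaying the old equilibrium on \emph{shadow types} that are distributed exactly as the real ones. A player with much to lose then faces the same lottery as before, whatever is agreed elsewhere. The second is to finance compensation by selling votes in many overlapping local elections that share one random threshold. One more vote has the same effect on a player as lowering the threshold, so she is willing to pay for it however her payoff combines the actions.

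Section~\ref{sec:games} defines the games and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:mech} defines mechanisms and proves the lower bounds. Sections~\ref{sec:offer} and~\ref{sec:vote} present and analyze the single-offer and voting mechanisms.

\section{Network Games}\label{sec:games}

A \emph{network game} has a set $N$ of $n\ge2$ players and a finite set $K$ of \emph{components}. Component $k$ has a finite action set $\mathcal S_k$, and $\mathcal S=\prod_k\mathcal S_k$. Player $i$ has a private type $\theta_i$ in a finite set $\Theta_i$. Types are independent, with commonly known distributions $f_i$ of full support. The payoff $u_i(s,\theta_i)\ge0$ depends on $s\in\mathcal S$ only through the components in a publicly known set $E_i\subseteq K$, her \emph{scope}. The \emph{audience} of a component is the set of players whose scopes contain it.

Scopes have size at most $a\ge1$. Audiences are nonempty and have size at most $b\ge2$. Two players are \emph{neighbors} if their scopes meet, and distances between players refer to this graph. Let $N_i$ consist of $i$ and her neighbors, so that
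\[
|N_i|\le D:=ab .
\]

Without payments, the players play a given Bayes-Nash equilibrium, the \emph{status quo}. We record its outcome as a possibly randomized map $\sigma:\Theta\to\mathcal S$, where $\Theta=\prod_i\Theta_i$. Put
\[
w_i^0(\theta_i,y_i)=\E\big[u_i(\sigma(y_i,\theta_{-i}),\theta_i)\big],\qquad r_i(\theta_i)=w_i^0(\theta_i,\theta_i),
\]
with the expectation over $\theta_{-i}$ and the randomness of $\sigma$. The only property of equilibrium that we use is that no type gains by imitating another:
\begin{equation}\label{eq:eq}
w_i^0(\theta_i,y_i)\le r_i(\theta_i)\qquad\text{for all }\theta_i,y_i\in\Theta_i .
\end{equation}
This holds for any order of moves. With sequential moves, $\sigma_k$ may depend on the types of arbitrarily distant players.

\begin{defn}
The game is \emph{simultaneous} if every component $k$ has an \emph{owner} in its audience and $\sigma_k$ depends on no type but the owner's. It is \emph{one-way} if, in addition, the arcs from the owner of each component to the other members of its audience form an acyclic graph.
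\end{defn}

In a simultaneous game, $O_i$ denotes the set of owners of the components in $E_i$, so $|O_i|\le a$. In any other game we put $O_i=N$. In both cases, the restriction of $\sigma$ to $E_i$ depends only on the types of the players in $O_i$.

The games of \cite{abv} are one-way games with $n=a=b=2$. More generally, a graphical game \cite{kls} in which every player has at most $a-1$ parents and $b-1$ children is a network game with parameters $a$ and $b$.

\begin{example}
Players $1,\dots,n$ each choose $0$ or $1$. Player $1$ earns $1$ by playing $0$, and each player $i\ge2$ earns $1$ by copying player $i-1$. In addition, player $2$ earns a large sum if player $1$ plays $1$, while each $i\ge3$ earns a private amount if $i-1$ plays $0$. In equilibrium everybody plays $0$. If player $2$ pays player $1$ to switch and the others best respond, all actions change and every later player loses her private amount, although $a=b=2$.
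\end{example}

Let $\SW(s,\theta)=\sum_iu_i(s,\theta_i)$. We write
\[
\OPT=\E\max_s\SW(s,\theta),\qquad \SW_0=\sum_i\E\,r_i,\qquad v_i(\theta_i)=\max_su_i(s,\theta_i),
\]
and assume $\OPT>0$. The ratio $\OPT/\SW_0$ is unbounded even for two players \cite{abv}.

\begin{proposition}\label{prop:color}
The players can be split into $D$ classes, none containing two neighbors. Moreover, for every $\theta$,
\[
\max_s\SW(s,\theta)\le\sum_iv_i(\theta_i)\le D\max_s\SW(s,\theta).
\]
\end{proposition}
\begin{proof}
Every player has fewer than $D$ neighbors, so greedy coloring gives the classes. The first inequality is immediate. For the second, the members of a class have disjoint scopes, so one action profile gives each of them $v_i$, and all other payoffs are nonnegative.
\end{proof}

\section{Related Work}\label{sec:related}

The impossibility theorem of \cite{abv} is derived from that of Myerson and Satterthwaite \cite{ms}. For markets in private goods, the resulting loss is now well understood. Blumrosen and Dobzinski \cite{bd} gave welfare approximations for the reallocation of goods. Liu, Qin and Wang \cite{lqw} determined the exact second-best welfare ratio in bilateral and matching markets. Bergemann et al.\ \cite{bcwwx} obtained half of the gains from trade in multidimensional markets with additive values and costs. In these models, a trader who is left out simply keeps her endowment. In ours, her outside option is produced by the equilibrium behavior of the others.

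The closest work on externalities concerns a single public decision. Rob \cite{rob} and Mailath and Postlewaite \cite{mp} showed that holdouts and free riders defeat agreement in large groups. Xi and Xie \cite{xx} located the boundary for financing a public good at a cost of order $\sqrt n$, using a rule that compares a sum of reports with its mean. The square root reflects the limited influence of each participant \cite{as}. Our first lower bound combines these classical effects, and our elections are local versions of the mean-threshold rule. Fang and Norman \cite{fn} obtained near-efficiency by linking many independent decisions. That approach needs each player's total value to concentrate, which we do not assume.

On networks, Sharma and Teneketzis \cite{st} implement optimal local public goods in Nash equilibrium, a solution concept that does not impose our Bayesian incentive constraints. Hirvonen and Ranjbaran \cite{hr} design local truthful mechanisms for single-dimensional agents. Hutchcroft, Rospuskova and Tamuz \cite{hrt} study the limits of coordination under local communication. We know of no earlier welfare guarantee, independent of $n$, for general network games under Bayesian incentive, participation and budget constraints.

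Several of our tools are borrowed. Resampling types so as to preserve their distribution is due to Hartline and Lucier \cite{hl}. Matching types to surrogates at market-clearing prices is due to Hartline, Kleinberg and Malekian \cite{hkm} and to Bei and Huang \cite{bh}. Those reductions have no outside options to finance. We also use minimal clearing prices in the manner of \cite{dgs}, the random partition of \cite{mpx}, and graphs of high girth, a standard device in lower bounds for local algorithms \cite{linial}.

\section{Bayesian-Nash Mechanisms}\label{sec:mech}

A mechanism maps reported types and a random seed to an action profile and to a payment $t_i$ made by each player. Actions are enforced, and the utility of player $i$ is $u_i-t_i$. Let $U_i(\theta_i)$ be her expected utility when all players are truthful. Let $\SW$ be the expected welfare in that case, and call $\sum_i\E\,t_i$ the \emph{revenue}.

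\begin{defn}
A mechanism is \emph{incentive-compatible} (IC) if truthful reporting is a Bayes-Nash equilibrium. It is \emph{individually rational} (IR) if $U_i(\theta_i)\ge r_i(\theta_i)$ for all $i$ and $\theta_i$. It is \emph{budget-balanced} if $\sum_it_i=0$ always. It is \emph{feasible} if it has all three properties, and its \emph{price of anarchy} is $\OPT/\SW$.
\end{defn}

These are the three constraints of \cite{abv}. We take the ratio of expected welfares, whereas the definition in \cite{abv} averages the ratio over types. Every feasible mechanism has $\SW\ge\SW_0$, and by \eqref{eq:eq} the status quo itself is feasible.

\begin{defn}
A mechanism, or a randomized map from $\Theta$ to $\mathcal S$, has \emph{radius} $R$ if the action of each component depends only on the seed and on the reports of the players within distance $R$ of its audience.
\end{defn}

The rules of such a mechanism may be designed with knowledge of the whole game. Only the flow of private information is restricted. The following lemma is standard \cite{bn}.

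\begin{lemma}\label{lem:bb}
An IC and IR mechanism with nonnegative revenue can be made feasible by changing only its payments. Its welfare is at least $\sum_i\E\,U_i$.
\end{lemma}
\begin{proof}
Let $t_i(\theta_i)$ be the expected payment after report $\theta_i$, and let $\bar t_i$ be its mean. Give each $j$ a partner $\iota(j)\ne j$, and charge player $i$
\[
t_i(\theta_i)-\sum_{j:\,\iota(j)=i}\big(t_j(\theta_j)-\bar t_j\big)-\frac1n\sum_j\bar t_j .
\]
The charges sum to zero, and every interim payment falls by the same nonnegative constant. Finally, welfare equals total expected utility plus revenue.
\end{proof}

When partners are neighbors, these payments also use only local information.

\subsection{Impossibility Results}

In both constructions, every component has an \emph{idle} action and a separate owner, whose scope is that component and whose payoff is zero. In the status quo all components are idle. The other players own nothing, so the games are one-way. An arbitrarily small payoff for idling would make the status quo the unique equilibrium and would change the bounds arbitrarily little. By IR, the expected payment of an owner is at most zero.

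A \emph{$(p,M)$-holdout} is a player whose type is \emph{high} with probability $p\in(0,1)$ and \emph{low} otherwise. She earns $pM$ if she is high and her whole scope is idle, and earns zero otherwise. She contributes $p^2M$ to $\SW_0$, and at most that much to the welfare of any mechanism.

\begin{lemma}\label{lem:hold}
In an IC and IR mechanism, let $\mathcal A$ be an event on which the scope of a $(p,M)$-holdout is not entirely idle. Then she receives at least $M\Pr[\mathcal A\text{ and she is high}]$ in expectation.
\end{lemma}
\begin{proof}
By IR, the high type receives at least $pM\Pr[\mathcal A\mid\text{high}]$. The low type cares only about money, so by IC she receives at least as much.
\end{proof}

\begin{theorem}\label{th:lower}
Let $b\ge4$, $g=\lfloor b/4\rfloor$ and $0<\ell<ag/3$. There is a one-way game with
\[
\frac{\OPT}{\SW_0}\ge\frac{ag^{3/2}}{18\,\ell^{3/2}}
\]
in which every feasible mechanism has $\SW\le\SW_0+2e^{-\ell}\,\OPT$. In particular, there are one-way games in which every feasible mechanism has price of anarchy $\Omega(ab^{3/2}/\log^{3/2}ab)$.
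\end{theorem}
\begin{proof}
There are $a$ components, each either idle or active. Each one is the scope of $g$ holdouts, with $p=3\ell/(ag)$ and $M=\sqrt{g/\ell}$. There are also $g$ \emph{beneficiaries}. Beneficiary $i$ has a uniform type $\xi_i\in\{-1,1\}$. She earns $1$ if $\xi_i=1$ and all components are active, and zero otherwise. Then $\OPT\ge g/2$ and $\SW_0=agp^2M=9\ell^{3/2}/(a\sqrt g)$, which gives the first inequality.

Fix a feasible mechanism and let $X$ indicate that all components are active. By IR, type $-1$ of a beneficiary pays at most zero. By IC, type $1$ then pays at most $\E[X\mid\xi_i=1]-\E[X\mid\xi_i=-1]$. Her expected payment is thus at most $\E[X\xi_i]$. Let $B$ be the number of high holdouts. By Lemma~\ref{lem:hold}, the holdouts receive at least $M\,\E[XB]$. Budget balance gives $\E[XZ]\ge0$ for $Z=\sum_i\xi_i/M-B$. Therefore
\[
\E X\le\E[X(1+Z)]\le\E\,e^Z\le\exp\Big(\frac{g}{2M^2}-agp(1-e^{-1})\Big)\le e^{-\ell},
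\]
and $\SW\le\SW_0+g\,\E X\le\SW_0+2e^{-\ell}\,\OPT$. For the last claim take $\ell=\ln(ag^{3/2})$, which is allowed once $ag\ge12$.
\end{proof}

The second result shows that mechanisms of bounded radius do polynomially worse. It places no locality restriction on payments.

\begin{theorem}\label{th:locallower}
Let $\Delta=\lfloor a/4\rfloor\lfloor b/4\rfloor\ge27$. For every integer $R\ge1$, there is a one-way game with $\Delta^{O(R)}$ players in which every feasible mechanism of radius $R$ has price of anarchy at least $\Delta^2/(72\ln\Delta)$.
\end{theorem}
\begin{proof}
Put $h=\lfloor a/4\rfloor$, $g=\lfloor b/4\rfloor$ and $t=2R+3$. By a theorem of Erd\H{o}s and Sachs \cite{es}, there is a $\Delta$-regular graph $G$ with girth greater than $2t$ and with $m=\Delta^{O(t)}$ vertices. Let $\Gamma$ be the set of its directed simple paths with $t$ edges, and fix an integer $q\ge\Delta^2|\Gamma|$.

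\emph{The game.} Each vertex carries an $h\times h$ grid of components. A component is either idle or displays a label in $\mathbb Z_q^\Gamma$. Each row is the scope of $g$ holdouts, with $p=8\ln\Delta/\Delta<1$ and $M=1/(2\ln\Delta)$. Hence each vertex has $\Delta$ holdouts, and
\[
\SW_0=m\Delta p^2M=32\,m\ln\Delta/\Delta .
\]
Split the edges at each vertex into $h$ groups of size $g$. The \emph{cross} of an edge in group $j$ is the union of row $j$ and column $j$ of that vertex's grid. Each edge $e$ is a player whose scope consists of her two crosses. Scopes have size at most $4h\le a$, and audiences have size at most $3g+1\le b$.

The type $\theta_e$ is uniform in $\mathbb Z_q^\Gamma$. Edge $e$ earns $1$ if she is \emph{served}, and zero otherwise. She is served if, at each endpoint $u$, her entire cross displays a single label $x_u$, and
\[
x_{u'}(\gamma)-x_u(\gamma)=\theta_e(\gamma)\quad\text{whenever $\gamma\in\Gamma$ traverses $e$ from $u$ to $u'$.}
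\]
The equations in coordinate $\gamma$ can be solved one after another along $\gamma$. So all edges can always be served together, and $\OPT\ge m\Delta/2$.

\emph{Served edges almost always form a forest.} Fix a feasible mechanism of radius $R$ and a path $\gamma=(u_0,\dots,u_t)\in\Gamma$. Choose a component $k$ in the cross of its first edge at $u_0$, and a component $k'$ in the cross of its last edge at $u_t$. Any two crosses in one grid meet. Hence, if all edges of $\gamma$ are served,
\begin{equation}\label{eq:path}
s_{k'}(\gamma)-s_k(\gamma)=\sum_{e\in\gamma}\theta_e(\gamma).
\end{equation}
By induction on $j$, an edge within distance $j$ of the audience of $k$ has an endpoint within distance $j$ of $u_0$ in $G$, and likewise for $k'$ and $u_t$. By the girth condition, both endpoints of the middle edge of $\gamma$ are at distance more than $R$ from $u_0$ and from $u_t$. Thus neither $s_k$ nor $s_{k'}$ depends on the type of the middle edge, and \eqref{eq:path} holds with probability at most $1/q$.

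Every cycle contains a path of $\Gamma$, so the served edges form a forest except with probability $|\Gamma|/q\le\Delta^{-2}$. Let $F$ be the number of served edges and $A$ the set of their endpoints. Then
\begin{equation}\label{eq:forest}
\E F\le\E|A|+m/\Delta .
\end{equation}

\emph{A forest cannot pay the holdouts.} If $u\in A$, some column at $u$ displays a label throughout, so no row at $u$ is entirely idle. Let $B_u$ be the number of high holdouts at $u$. Its mean is $8\ln\Delta$, so by the Chernoff bound $MB_u\ge2$ except with probability $1/\Delta$. By IR, the edges pay at most $\E F$ in total. Lemma~\ref{lem:hold} and budget balance give
\[
\E F\ge\sum_u\E\big[MB_u\one_{u\in A}\big]\ge2\big(\E|A|-m/\Delta\big).
\]
With \eqref{eq:forest}, this yields $\E|A|\le3m/\Delta$ and $\E F\le4m/\Delta$. Hence $\SW\le\SW_0+\E F\le36\,m\ln\Delta/\Delta$, which proves the bound.
\end{proof}

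\section{Single-Offer Mechanism}\label{sec:offer}

Both of our mechanisms treat separately the types that have unusually much to lose. For a parameter $\delta\in(0,1/2]$, define
\begin{equation}\label{eq:P}
P_i=\E[r_i]/\delta,\qquad H_i=\{\theta_i:r_i(\theta_i)>P_i\}.
\end{equation}
Then $\sum_iP_i=\SW_0/\delta$, and $f_i(H_i)\le\delta$ by Markov's inequality.

In the single-offer mechanism, each player reports a type and chooses to \emph{refuse}, to \emph{accept}, or to \emph{offer}. An offer is a bid to control all the components in her scope. It carries a fee $c_i\in[0,\infty]$, where $c_i=\infty$ means that she may not offer.

The rules refer to an anticipated profile $\alpha$, which gives the probability of each choice for each type. We call $\alpha$ \emph{admissible} if only types in $H_i$ refuse and only types with $v_i>c_i$ offer. Let $\nu_i\le\delta$ and $\omega_i$ be the probabilities that $i$ refuses and offers under an admissible $\alpha$, and let $q_i=\omega_i/(1-\nu_i)$. The mechanism proceeds as follows, with all draws independent.

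\begin{enumerate}
\item A player who offers is \emph{flagged}. A player who accepts is not. A player who refuses is flagged with probability $q_i$.
\item A flagged player $i$ \emph{disturbs} a neighbor $j$ if nobody in $N_i\setminus(O_j\cup\{i,j\})$ refuses.
\item Each player $i$ is given a shadow type $y_i$.
\begin{enumerate}
\item If she refuses, $y_i$ is her report.
\item If she offers, or accepts and is disturbed, $y_i$ is drawn from the law of $\theta_i$ given that she does not refuse under $\alpha$.
\item If she accepts and is not disturbed, $y_i$ is her report with probability $1-q_i$. Otherwise it is drawn from the law of $\theta_i$ given that she offers under $\alpha$.
\end{enumerate}
\item An offer by $i$ \emph{succeeds} if all her neighbors accept. The components in $E_i$ are then set to maximize her reported payoff. All remaining components follow $\sigma(y)$.
\item A player $i$ who accepts and whose shadow type was drawn receives $P_i$. A player $i$ who offers pays $c_i+2P_i$, plus $2P_j$ for each neighbor $j$ that she disturbs.
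\end{enumerate}

Successful offers have disjoint scopes, so step 4 is well defined. The flags given to refusers and the redrawing in step 3(c) ensure that the presence or absence of a flag reveals nothing about shadow types.

Under $\alpha$, let $\pi_i$ be the probability that all neighbors of $i$ accept. Let $\pi_{ij}$ be the probability that nobody in $N_i\setminus(O_j\cup\{i,j\})$ refuses.

\begin{lemma}\label{lem:offer}
There is an admissible $\alpha$ such that the mechanism, making the choices according to $\alpha$ on the players' behalf, is IC and IR and has nonnegative revenue. Whenever $c_i<\infty$,
\begin{equation}\label{eq:offer}
U_i(\theta_i)\ge\pi_iv_i(\theta_i)-c_i-2P_i-2\sum_{j\in N_i\setminus\{i\}}\pi_{ij}P_j .
\end{equation}
In a simultaneous game the mechanism has radius $2$.
\end{lemma}
\begin{proof}
Fix an admissible $\alpha$ and a player $i$, together with her choice and report. Suppose that the others are truthful and follow $\alpha$. For $j\ne i$, let $X_j$ indicate that $j$ refuses and $Z_j$ that she is flagged. The probability of a flag is $q_j$ whether or not she refuses, so all these indicators are independent.

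Condition on all the indicators and on the coins of player $i$. This determines who is disturbed. The shadow types $y_j$, $j\ne i$, are then independent, and $y_j$ has the law of $\theta_j$ given $X_j$. This is clear in cases 3(a) and 3(b). In case 3(c), the law of $y_j$ is
\[
(1-q_j)\,f_j(\,\cdot\mid\text{accept})+q_j\,f_j(\,\cdot\mid\text{offer})=f_j(\,\cdot\mid\text{not refuse}).
\]
Averaging over the $X_j$ with $j\in O_i\setminus\{i\}$ gives the following property.
\begin{quote}
$(*)$ Given the flags, the coins of $i$, and the refusals outside $O_i$, the shadow types of the players in $O_i\setminus\{i\}$ are independent with laws $f_j$.
\end{quote}
We now evaluate the three choices for a type $\theta_i$ that reports $\hat\theta_i$.

\emph{Refusing.} No offer by a neighbor succeeds, so $E_i$ follows $\sigma(y)$. By $(*)$, her utility is $w_i^0(\theta_i,\hat\theta_i)$.

\emph{Accepting.} Let $Q_i$ be the probability that her shadow type is drawn. This event is determined by the variables on which $(*)$ conditions. If it does not occur, no offer by a neighbor succeeds, since a successful offer would disturb her. If it occurs, her report is not used. Her utility is therefore
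\[
(1-Q_i)\,w_i^0(\theta_i,\hat\theta_i)+Q_iP_i+e_i(\theta_i),
\]
where $e_i(\theta_i)\ge0$ does not depend on $\hat\theta_i$.

\emph{Offering.} Her report is used only to set $E_i$ after a success. With a truthful report, her utility is at least the right-hand side of \eqref{eq:offer} and at most $v_i(\theta_i)-c_i$.

Using \eqref{eq:eq}, we see that a truthful report is optimal after each choice. The three truthful utilities are continuous in $\alpha$. Indeed, the probabilities of all outcomes are polynomials in the entries of $\alpha$ and in the numbers $1/(1-\nu_j)\le2$, because the factor $\omega_j$ cancels in step 3(c). Admissible profiles form a product of simplices. By Kakutani's theorem, there is one in which every type mixes only over its best admissible choices.

The excluded choices are no better. For $\theta_i\notin H_i$, accepting yields at least $r_i(\theta_i)$, which is the utility of refusing. For $v_i(\theta_i)\le c_i$, offering yields at most zero. Thus every type obtains its best utility over all choices and reports. This proves IC, IR and \eqref{eq:offer}.

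Let $C_i=P_i+\sum_{j\in N_i\setminus\{i\}}\pi_{ij}P_j$. By a union bound, the mechanism pays out at most $\sum_iq_iC_i$ in expectation. It collects at least $\sum_i2\omega_iC_i$, and $q_i\le2\omega_i$. So the revenue is nonnegative.

Finally, in a simultaneous game, $s_k$ is determined by the seed, the successful offers in its audience, and the shadow type of its owner. These depend only on reports within distance $2$ of the audience.
\end{proof}

\subsection{Price of Anarchy}

\begin{theorem}\label{th:localupper}
Every simultaneous game has a feasible mechanism of radius $2$ with price of anarchy at most $22\,D^2/\min\{b,\ln D\}$.
\end{theorem}
\begin{proof}
Let $\ell=\min\{b,\ln D\}$ and $\delta=\ell/(2D)\le1/(2a)$. Fix a class from Proposition~\ref{prop:color}. Apply Lemma~\ref{lem:offer} with $c_i=0$ inside the class and $c_i=\infty$ outside it. If $i$ is in the class, no neighbor of $i$ offers. Hence
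\[
\pi_i=\prod_{j\in N_i\setminus\{i\}}(1-\nu_j)\ge4^{-\delta D}=2^{-\ell},
\qquad
\pi_{ij}\le\frac{\pi_i}{(1-\delta)^{a+1}}\le4\pi_i .
\]
Since $U_i\ge0$ and $2^\ell\le D$, inequality \eqref{eq:offer} gives
\[
U_i\ge2^{-\ell}\Big(v_i-2DP_i-8\sum_{j\in N_i}P_j\Big).
\]
Balance each of the $D$ mechanisms by Lemma~\ref{lem:bb}, and let $\SW$ be the largest of their welfares. Taking expectations and summing over all classes gives
\[
D\cdot\SW\ge2^{-\ell}\big(\OPT-10D\,\SW_0/\delta\big).
\]
Now $\SW_0\le\SW$ and $\ell2^\ell\le2e^\ell\le2D$. Therefore $\OPT\le(D2^\ell+20D^2/\ell)\,\SW\le(22D^2/\ell)\,\SW$.
\end{proof}

Together with Theorem~\ref{th:locallower}, this determines the optimal price of anarchy of simultaneous games for every fixed radius $R\ge2$. It is $\Theta(a^2b^2/\log ab)$ whenever $a,b\ge4$ and $b\ge\ln ab$.

\section{Voting Mechanism}\label{sec:vote}

Single offers serve one player in each neighborhood. To do better, the players must finance a common plan. Fix $\varepsilon\in(0,1/10)$. The following lemma, based on the partition of \cite{mpx}, supplies the plan. It is needed only for the bound on the radius, since otherwise a welfare-maximizing plan would do.

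\begin{lemma}\label{lem:plan}
There is a randomized map $\hat s:\Theta\to\mathcal S$ of radius $O(\varepsilon^{-1}\log(n/\varepsilon))$ with $\E\,\SW(\hat s(\theta),\theta)\ge(1-\varepsilon)\OPT$.
\end{lemma}
\begin{proof}
Draw an independent exponential variable $\eta_j$ of rate $\varepsilon/4$ for each player $j$. Let $d(j,k)$ be the distance from $j$ to the audience of $k$. Assign $k$ to the cluster of the player who maximizes $\eta_j-d(j,k)$. Each cluster chooses its actions to maximize the total payoff of the players whose scopes it contains. If some $\eta_j$ exceeds $R_0=(4/\varepsilon)\ln(2n/\varepsilon)$, which has probability at most $\varepsilon/2$, output a fixed profile instead. Otherwise $d(j,k)\le R_0$ for each $k$ in the cluster of $j$, so the radius is at most $2R_0+1$.

Fix $k\in E_i$. By memorylessness, the largest value of $\eta_j-d(j,k)$ exceeds all the others by more than $2$ with probability at least $e^{-\varepsilon/2}$. In that case all of $E_i$ joins one cluster, since $|d(j,k)-d(j,k')|\le1$ for $k'\in E_i$. So each player is counted in some cluster's objective with probability at least $1-\varepsilon$, independently of the types. The claim follows because every cluster could copy a welfare-maximizing profile.
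\end{proof}

Use \eqref{eq:P} with $\delta=\varepsilon/D$. For a sufficiently large absolute constant $C$, set
\begin{equation}\label{eq:L}
\kappa=\min\{2^a,D\},\qquad
L=\Big\lceil C\Big(\sqrt{b\ln(\kappa/\varepsilon)}+\ln(D/\varepsilon)\Big)\Big\rceil,\qquad
\lambda=\frac{\varepsilon}{3L},\qquad \rho=\frac1{1+\lambda}.
\end{equation}

A \emph{ticket} for player $i$ is a triple $m_i=(y_i,z_i,x_i)$. It consists of a shadow type $y_i$, a type $z_i$ for use in the plan, and a number of votes $x_i\in\{0,\dots,L\}$. Under the \emph{supply distribution}, the three entries are independent, $y_i$ and $z_i$ have law $f_i$, and $\Pr[x_i\ge h]=2^{-h}$ for $0\le h\le L$. Let $\mu\le1$ be the mean number of votes. The mechanism is as follows.

\begin{enumerate}
\item Each player reports a type, receives a random ticket $m_i$, and pays its price $p_i(m_i)$. The assignment and the prices are given by Lemma~\ref{lem:prices} below. They ensure that the ticket of a truthful player has the supply distribution.
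\item One integer $\tau\ge0$ is drawn for the whole network, with $\Pr[\tau=h]=(1-\rho)\rho^h$.
\item The \emph{tally} of component $k$ is $T_k=\sum_{j:\,k\in E_j}(x_j-\mu)$. The component is \emph{protected} if $y_j\in H_j$ for some $j$ in its audience.
\item If $k$ is not protected and $T_k\ge2L-\tau$, it takes the action $\hat s_k(z)$. Otherwise it takes the action $\sigma_k(y)$.
\end{enumerate}

Let $w_i(\theta_i,m)$ be the expected payoff, before payments, of type $\theta_i$ with ticket $m$, when the other tickets are drawn independently from their supply distributions. It does not depend on how the other players' types are matched to their tickets. We can therefore treat each player separately.

\begin{lemma}\label{lem:prices}
Fix a coupling of $f_i$ with the supply distribution that maximizes $V_i=\E\,w_i(\theta_i,m_i)$. There are prices $p_i(m)\ge-P_i$ such that each type is coupled only with tickets maximizing $w_i(\theta_i,m)-p_i(m)$, and this maximum is at least $r_i(\theta_i)$.
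\end{lemma}
\begin{proof}
We drop the index $i$. For a price vector $p$, let
\[
U_p(\theta)=\max_m\big(w(\theta,m)-p(m)\big),\qquad \Psi(p)=\E\,p(m)+\E\,U_p(\theta).
\]
By duality for the transportation problem, $\Psi$ has a minimizer. By complementary slackness, under any minimizer the optimal coupling gives each type only utility-maximizing tickets. Adding a constant to all prices leaves $\Psi$ unchanged. Among the minimizers with $p\ge-P$, choose one with the least sum of prices. Some ticket then costs exactly $-P$, so $U_p(\theta)\ge P$ for every $\theta$. This proves the claim for $\theta\notin H$.

A ticket $m=(y,z,x)$ with $y\in H$ protects the player's whole scope, so $w(\theta,m)=w^0(\theta,y)$. All tickets with this $y$ have the same values and are sold with positive probability. Hence they have a common price $p(y)$. Since $U_p(\theta)\ge r(\theta)-p(\theta)$ for $\theta\in H$, it suffices to show that $p(y)\le0$ on $H$.

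Suppose that $\bar p=\max_{y\in H}p(y)>0$, and let $Y\subseteq H$ be the set where the maximum is attained. By \eqref{eq:eq}, a ticket with $y\in Y$ gives type $\theta$ utility at most $r(\theta)-\bar p$. This is less than $P$ if $\theta\notin H$, and less than $r(\theta)-p(\theta)$ if $\theta\in H\setminus Y$. So these tickets are optimal for no type outside $Y$. Lower all their prices by a small $\eta>0$. The first term of $\Psi$ falls by $\eta f(Y)$, and the second rises by at most $\eta f(Y)$. We obtain a minimizer with $p\ge-P$ and a smaller sum of prices, a contradiction.
\end{proof}

In step 1, the ticket is drawn from the coupling, conditional on the report. By Lemma~\ref{lem:prices}, the voting mechanism is IC and IR. Its welfare is $\sum_iV_i$.

\subsection{Price of Anarchy}

Let $\mathcal G_i$ be the event that $|T_k-x_i|<L$ for all $k\in E_i$. It depends only on the votes of the other players. Votes have uniformly exponential tails. By Bernstein's inequality \cite[Theorem 2.8.1]{ver}, a sum of at most $b$ independent centered votes has absolute value at least $t$ with probability at most $2\exp(-c\min\{t^2/b,t\})$, where $c>0$ is absolute. Take $t=L-1$ and a union bound over the at most $a\le\kappa$ components of $E_i$. For $C$ large enough, we get both
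\begin{equation}\label{eq:conc}
\Pr[\text{not }\mathcal G_i]\le\frac\varepsilon\kappa
\qquad\text{and}\qquad
2^{-L}\le\frac{\varepsilon^2}{3D^2}.
\end{equation}

\begin{lemma}\label{lem:welfare}
The welfare of the voting mechanism is at least $(1-4\varepsilon)\OPT$.
\end{lemma}
\begin{proof}
Consider the coupling in which $z_i=\theta_i$ and $(y_i,x_i)$ is independent of $\theta_i$. All of $E_i$ follows $\hat s(z)$ if three events occur: $\mathcal G_i$ holds, $\tau\ge3L$, and $y_j\notin H_j$ for all $j\in N_i$. Each fails with probability at most $\varepsilon$. For the second, note that $\rho^{3L}\ge1-3L\lambda$. The three events are jointly independent of $z$ and of the seed of the plan. Since $V_i$ is the value of an optimal coupling, $V_i\ge(1-3\varepsilon)\,\E\,u_i(\hat s(\theta),\theta_i)$. Sum over $i$ and apply Lemma~\ref{lem:plan}.
\end{proof}

The next lemma is the main step. It shows that votes raise a fraction of about $\lambda$ of the welfare, except from the rare holders of $L$ votes. Under the optimal couplings, the payoff of those holders is at most
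\[
J=\sum_i\E\big[v_i(\theta_i)\one_{x_i=L}\big].
\]

\begin{lemma}\label{lem:revenue}
The revenue of the voting mechanism is at least
\[
\lambda\big((1-5\varepsilon)\OPT-\SW_0-J\big)-D\,\SW_0/\varepsilon .
\]
\end{lemma}
\begin{proof}
\emph{The value of a vote.} Fix $i$ and $(\theta_i,y_i,z_i)$. Write $w(x)$ and $p(x)$ for the value and the price of the ticket with $x$ votes. The actions in $E_i$ depend on $x_i$ and $\tau$ only through $x_i+\tau$. Let $\phi(h)$ be her expected payoff when this sum is $h$. Then $w(x)=\sum_{h\ge0}(1-\rho)\rho^h\phi(x+h)$. For $x<L$, it follows that $w(x)=(1-\rho)\phi(x)+\rho\,w(x+1)$, that is,
\[
w(x+1)-w(x)=\lambda\big(w(x)-\phi(x)\big).
\]
A type that is assigned $x<L$ votes does not prefer $x+1$. For such a type,
\begin{equation}\label{eq:step}
p(x+1)-p(x)\ge\lambda\big(w(x)-\phi(x)\big).
\end{equation}

\emph{Bounding $\phi$.} For $Y\subseteq K$, let $s^Y$ agree with $\hat s(z)$ on $Y$ and with $\sigma(y)$ elsewhere. Put $\hat u_i=\max_Yu_i(s^Y,\theta_i)$. If $x_i+\tau<L$ and $\mathcal G_i$ holds, all of $E_i$ follows $\sigma(y)$. Also, $\hat u_i$ is independent of the other players' votes given $(\theta_i,y_i,z_i)$. By \eqref{eq:eq} and \eqref{eq:conc}, for $x<L$,
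\begin{equation}\label{eq:phi}
\phi(x)\le r_i(\theta_i)+\frac\varepsilon\kappa\,\E[\hat u_i\mid\theta_i,y_i,z_i].
\end{equation}
A uniformly random $Y$ gives each player at least $2^{-a}\hat u_i$ on average, so $\sum_i\hat u_i\le2^a\max_s\SW(s,\theta)$. Since $\hat u_i\le v_i$, Proposition~\ref{prop:color} gives the same bound with $D$ in place of $2^a$. Hence $\sum_i\E\,\hat u_i\le\kappa\,\OPT$.

\emph{Adding up the prices.} The number $x_i$ is independent of $(y_i,z_i)$, and $\Pr[x_i>h]=\Pr[x_i=h]$ for $h<L$. Therefore
\begin{align*}
\E\,p(x_i)&=\E\,p(0)+\sum_{h<L}\Pr[x_i>h]\;\E\big[p(h+1)-p(h)\big]\\
&=\E\,p(0)+\E\big[(p(x_i+1)-p(x_i))\one_{x_i<L}\big]\\
&\ge-P_i+\lambda\Big(V_i-\E[v_i\one_{x_i=L}]-\E\,r_i-\frac\varepsilon\kappa\,\E\,\hat u_i\Big),
\end{align*}
where the last line uses \eqref{eq:step}, \eqref{eq:phi} and $w\le v_i$. Sum over $i$, and use Lemma~\ref{lem:welfare} and $\sum_iP_i=D\,\SW_0/\varepsilon$.
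\end{proof}

If $J$ is close to $\OPT$, this bound is useless. In that case, however, very rare types can supply nearly all of the optimal welfare. Such types seldom have a rare neighbor, so single offers serve them well. This gives the main theorem.

\begin{theorem}\label{th:main}
Let $\varepsilon\in(0,1/10)$ and let $L$ be given by \eqref{eq:L}. Every network game with
\[
\OPT\ge\frac{3\,abL}{\varepsilon^3}\,\SW_0
\]
has a feasible mechanism with $\SW\ge(1-10\varepsilon)\OPT$. If the game is simultaneous, the mechanism can be chosen with radius $O(\varepsilon^{-1}\log(n/\varepsilon))$.
\end{theorem}
\begin{proof}
The hypothesis implies $\SW_0\le\varepsilon\,\OPT$. There are two cases.

\emph{Case $J\le(1-7\varepsilon)\OPT$.} By Lemma~\ref{lem:revenue}, the revenue of the voting mechanism is at least
\[
\lambda\varepsilon\,\OPT-\frac{D\,\SW_0}\varepsilon=\frac{\varepsilon^2\,\OPT}{3L}-\frac{D\,\SW_0}{\varepsilon}\ge0 .
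\]
Lemmas~\ref{lem:bb} and~\ref{lem:welfare} give a feasible mechanism with the required welfare. In a simultaneous game, $s_k$ depends only on the seed, the tickets of the audience of $k$, and $\hat s_k(z)$. So its radius is that of the plan.

\emph{Case $J>(1-7\varepsilon)\OPT$.} Apply Lemma~\ref{lem:offer} with $\delta=\varepsilon/D$ and $c_i=\E[v_i]/\delta$. By admissibility and Markov's inequality, each player refuses with probability at most $\delta$ and offers with probability at most $\delta$. Hence $\pi_i\ge1-2\varepsilon$, and
\[
U_i(\theta_i)\ge\max\big\{0,\;(1-2\varepsilon)v_i(\theta_i)-c_i'\big\},\qquad c_i'=c_i+2\sum_{j\in N_i}P_j .
\]
By Proposition~\ref{prop:color}, $\sum_ic_i'\le(D\,\OPT+2D\,\SW_0)/\delta\le3D^2\,\OPT/\varepsilon$. Now take expectations under the couplings that define $J$, in which $\theta_i$ has law $f_i$ and $\Pr[x_i=L]=2^{-L}$. By \eqref{eq:conc},
\[
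\sum_i\E\,U_i\ge\sum_i\E\big[U_i\one_{x_i=L}\big]\ge(1-2\varepsilon)J-2^{-L}\sum_ic_i'\ge(1-10\varepsilon)\OPT .
\]
Lemma~\ref{lem:bb} makes this mechanism feasible. In a simultaneous game it has radius $2$.
\end{proof}

\begin{corollary}\label{cor:main}
Every network game has a feasible mechanism with price of anarchy
\[
O\Big(ab\Big(\sqrt{b\min\{a,\log ab\}}+\log ab\Big)\Big).
\]
If the game is simultaneous, the mechanism can be chosen with radius $O(\log n)$.
\end{corollary}
\begin{proof}
Take $\varepsilon=1/20$. If Theorem~\ref{th:main} applies, its mechanism has price of anarchy at most $2$. Otherwise the status quo has price of anarchy $O(abL)$, and in a simultaneous game it has radius $0$.
\end{proof}

The hypothesis of Theorem~\ref{th:main} is nearly the weakest possible. Fix any target fraction of $\OPT$ in $(0,1)$, and apply Theorem~\ref{th:lower} with a large constant $\ell$. For $b\ge4$ and large $ab$, the target is out of reach in some game with $\OPT/\SW_0=\Omega(ab^{3/2})$. For fixed $a$, the value of $\OPT/\SW_0$ above which the target can always be reached is therefore $\Theta(b^{3/2})$, with no logarithmic factor. For $a=b=d$, it lies between $\Omega(d^{5/2})$ and $O(d^{5/2}\sqrt{\log d})$.

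\section{Discussion}

With independent types, the worst-case cost of private information in a network game is governed by its degrees. Our lower bound uses a single project with about $ab$ holdouts and $b$ free riders, who contribute the factors $ab$ and $\sqrt b$ respectively. Up to logarithms, no network is worse than this one project, whatever its size and however far its best responses propagate. The model also covers the other setting raised in \cite{abv}, in which two agencies own many components with dependencies in both directions. Merging all the components gives $a=1$ and $b=2$, and hence a constant price of anarchy.

Decentralization has a separate cost. In simultaneous games with $a=b=d$, single offers are optimal up to a constant among all mechanisms of fixed radius. They are worse than unrestricted mechanisms by a factor $\widetilde\Theta(d^{3/2})$. By Theorem~\ref{th:locallower}, this gap persists up to a radius of order $\log n/\log d$. By Corollary~\ref{cor:main}, it closes, up to logarithmic factors in $d$, at radius $O(\log n)$.

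Several questions remain. For unrestricted mechanisms with $a=b=d$, our upper and lower bounds on the price of anarchy differ by a factor of order $\log^2d$. The mechanisms use the priors, an optimization over action profiles and a fixed point, and we do not claim that they can be computed in polynomial time. The guarantees concern the truthful equilibrium and interim participation. Finally, shadow types rely on independence, and we do not know whether any bound independent of $n$ holds for correlated types.

\end{document}
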